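# A sharp threshold for telling structural unrealizability from output noise with restricted training sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many reversed wedges a deterministic teacher needs in order to pass for an ordinary perceptron with output noise. The training set contains $p=\alpha N$ random binary inputs, the teacher's weight vector is uniform on the unit sphere, and $N\to\infty$ at fixed $\alpha$ and fixed noise level $0<\lambda<\frac12$. For all but countably many $\alpha$, the critical number of sign changes of the transfer function is $k_c=\log N/\operatorname{arccosh}(1/q)$, where $q$ is the Bayes-optimal overlap for the noisy teacher. With at most $(1+\epsilon)k_c$ sign changes we construct a teacher whose training sets are asymptotically indistinguishable from noisy ones, whatever the computing power of the observer. With at most $(1-\epsilon)k_c$ sign changes, a single test exposes every deterministic teacher.

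---

A perceptron can fail to learn because its teacher's answers are corrupted by noise, or because the teacher is a machine of a different kind. For restricted training sets, where the number of examples is proportional to the number $N$ of weights, on-line Hebbian learning has been solved exactly in both situations. Rae, Sollich and Coolen [1] treated noise, and Inoue and Coolen [2] treated a teacher with a reversed wedge transfer function. It was found in [2] that no level of output noise reproduces the student field distribution generated by a wedge. One may ask how far this distinction extends when the teacher has more wedges and the observer may use any function of the data.

Several neighbouring questions have been studied. Linear separability of Gaussian data can be tested, and the noise level of a logistic teacher estimated, from about $\sqrt N$ examples [3, 4]; testing is harder when the input covariance is uncertain [5]. For $p\propto N$, transfer functions have been estimated by regarding a student field as a noisy measurement of the teacher field [6], which leads to the logarithmic rates of Gaussian deconvolution [7]. Moment matching and rapidly oscillating teachers are familiar sources of computational lower bounds [8, 9]. To our knowledge, the exact resolution with which a restricted training set reveals the transfer function has not been found. The difficulty is that all examples share one unknown weight vector, which can be partly learned under either hypothesis. In this letter we find that resolution around a noisy perceptron, and deduce the number of wedges at which the distinction drawn in [2] disappears.

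We consider a teacher with weight vector $B$, uniformly distributed on the sphere $B^2=1$ in $\mathbb R^N$. The inputs $\xi^\mu$ are independent and uniform on $\{-1,1\}^N$. The outputs $T^\mu=\pm1$ are drawn independently with probabilities $\frac12[1+T^\mu f(B\cdot\xi^\mu)]$. The transfer function $f:\mathbb R\to[-1,1]$ may depend on $N$, and is always a step function with $N^{o(1)}$ jumps. The teacher is deterministic if $f=\pm1$. The odd deterministic teachers are the multiple wedges
$$f(y)=\pm\operatorname{sgn}\Big[y\prod_{l=1}^n(a_l-y)(a_l+y)\Big],\qquad 0<a_1<\dots<a_n, \tag{1}$$
with $2n+1$ sign changes; $n=1$ is the teacher of [2]. A perceptron whose outputs are flipped with probability $\lambda\in(0,\frac12)$ has transfer function
$$g(y)=(1-2\lambda)\operatorname{sgn}y .$$
Let $P_f$ be the law of a training set of $p=\lfloor\alpha N\rfloor$ examples, averaged over $B$, and let $d(f,g)=\max_A|P_f(A)-P_g(A)|$. If $d\to0$, no test does asymptotically better than guessing. If $d\to1$, some test has vanishing error under both hypotheses.

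We write $Dy$ for the standard Gaussian measure, $H_j$ for its orthonormal Hermite polynomials, and $f_j=\int Dy\,fH_j$. In particular $\rho\equiv g_1=(1-2\lambda)\sqrt{2/\pi}$. Since $f(y)$ and $f(-y)$ give the same $P_f$, we may always take $f_1\ge0$. For bounded $h$ we define
$$K_q[h]=\sum_{j\ge0}h_j^2q^j=\mathbb E[h(y)h(y')],$$
where $y,y'$ are standard Gaussians with correlation $q$.

We use one result on learning, due to Barbier *et al* [10]. Put $\chi(b)=\frac12\sum_\pm(1\pm b)\log(1\pm b)$, and call $\alpha>0$ *regular* if
$$\tfrac12[q+\log(1-q)]+\alpha\int Dz\;\chi\Big((1-2\lambda)\operatorname{erf}\Big[z\sqrt{\tfrac{q}{2(1-q)}}\Big]\Big) \tag{2}$$
has a unique maximizer $q=q(\alpha)$ in $[0,1)$. All but countably many $\alpha$ are regular, and $q(\alpha)$ is continuous on the set of regular values. If $\alpha$ is regular, the teacher is $g$, and $B'$ is drawn from the posterior distribution of $B$, then
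$$|B\cdot B'|\to q(\alpha)\quad\text{in probability}. \tag{3}$$
The results of [10] cover binary inputs and independent Gaussian weights. They apply to the sphere because $g$ is invariant under rescaling of $B$. Since (2) has slope $\alpha\rho^2/2$ at $q=0$, we have $0<q(\alpha)<1$.

**Theorem 1.** *Fix $0<\lambda<\frac12$, a regular $\alpha$, and $0<\epsilon<1$. Let*
$$k_c=\frac{\log N}{\operatorname{arccosh}[1/q(\alpha)]}.$$

*(i) There are teachers of the form (1), with at most $(1+\epsilon)k_c$ sign changes, for which $d(f,g)\to0$.*

*(ii) Every sequence of deterministic teachers with at most $(1-\epsilon)k_c$ sign changes has $d(f,g)\to1$. One test works for all of them.*

This will follow from a criterion for general transfer functions.

**Theorem 2.** *Fix $0<\lambda<\frac12$ and a regular $\alpha$. Let $f:\mathbb R\to[-1,1]$ be a step function with $N^{o(1)}$ jumps.*

*(i) If $NK_{q'}[f-g]\to0$ for some fixed $q'\in(q(\alpha),1)$, then $d(f,g)\to0$.*

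*(ii) If $f_1\ge0$ and $NK_{q'}[f-g]\to\infty$ for some fixed $q'\in(0,q(\alpha))$, then $d(f,g)\to1$.*

We first deduce theorem 1 from theorem 2, by minimizing $K_q$ over deterministic teachers. The duality used here is classical in Markov's moment problem and in the theory of widths [11, 12].

**Lemma 1.** *Fix $0<q<1$ and put $\beta=\operatorname{arccosh}(1/q)$. There are constants $c,C>0$ such that every deterministic $f$ with at most $k$ sign changes has*
$$K_q[f-g]\ge c\,e^{-\beta k}/(k+1).$$
*For each odd $k$, some $f$ of the form (1) with at most $k$ sign changes has $K_q[f-g]\le Ck\,e^{-\beta k}$.*

*Proof.* Let $\varphi_j(x)$ be the Hermite functions, orthonormal in $L^2(dx)$. Each is $e^{-x^2/2}$ times a polynomial of degree $j$. They obey $|\varphi_j|\le1$ and
$$\|\varphi_j\|_1^2\le\pi\int dx\,(1+x^2)\varphi_j^2=\pi(j+\tfrac32).$$
Put $b=(1-q^2)^{-1/4}$. By Mehler's formula, the joint density of $(y,y')$ is a constant times $\sum_je^{-\beta j}\varphi_j(by)\varphi_j(by')$, and this series converges in $L^1$. Hence, for $h=f-g$,
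$$K_q[h]=C_q\sum_je^{-\beta j}\Big[\int dx\;h(x/b)\,\varphi_j(x)\Big]^2,\qquad C_q>0. \tag{4}$$

If $f$ has at most $k$ sign changes, some combination $\varphi$ of $\varphi_0,\dots,\varphi_k$ with $\|\varphi\|_2=1$ has the sign of $f(x/b)$. Since $|g|\le1-2\lambda$,
$$\int dx\;h(x/b)\varphi(x)\ge2\lambda\|\varphi\|_1\ge\frac{2\lambda}{\|\varphi\|_\infty}\ge\frac{2\lambda}{\sqrt{k+1}} .$$
Cauchy–Schwarz and (4) give the lower bound.

For odd $k$, minimize $\int dy\,e^{-b^2y^2/2}\,[\,|P|-gP\,]$ over odd monic polynomials $P$ of degree $k$. The minimum exists because $|P|-gP\ge2\lambda|P|$. The functional is differentiable in the coefficients because $P\ne0$ almost everywhere. Take $f=\operatorname{sgn}P$ at the minimum; this has the form (1). Stationarity gives $\int dy\,e^{-b^2y^2/2}h(y)y^j=0$ for odd $j<k$, and parity gives the same for even $j$. Only the terms $j\ge k$ remain in (4), and each bracket is at most $2\|\varphi_j\|_1$ in modulus. ∎

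For theorem 1(i), take the largest odd $k\le(1+\epsilon)k_c$ and apply lemma 1 at a value $q'$ just above $q(\alpha)$. This gives $NK_{q'}\le N^{-c}$ for some $c>0$. For theorem 1(ii), take $q'$ just below $q(\alpha)$, which gives $NK_{q'}\ge N^{c}$ for all the teachers concerned. The common test is given after (13) below.

To prove theorem 2 we need two kinds of average. The symbol $\mathbb E$ averages over everything, including a fresh input $\xi$ where one appears. The symbol $\langle\cdots\rangle$ averages over the posterior of $B$. We allow this posterior to be conditioned on $m=O(N)$ examples, each with its own known transfer function, and on an auxiliary observation
$$Y=u\sqrt N\,B+Z,\qquad 0\le u\le1,$$
where $Z$ is an independent standard Gaussian vector. Given these data, $B$ and a posterior sample $B'$ are independent and identically distributed. By Jensen's inequality, the mean square of a posterior average cannot decrease when examples are added or $u$ is increased. We put $L=\lceil\log^2N\rceil$, and call a quantity *negligible* if it decays faster than every power of $N$.

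**Lemma 2.** *There is $c>0$, depending only on a bound for $m/N$, such that for large $N$ and every $s\neq0$ each of the following events has probability at most $2e^{-N}$:*
$$|B\cdot B'|\ge1-c,\qquad\sum_i\sin^2(sB_i)\le c\min(s^2,N),\qquad\sum_i\sin^2[s(B_i-B_i')]\le c\min(s^2,N).$$

*Proof.* First let $B'$ be fixed and $B$ uniform; the second event is then the third with $B'=0$. We show that, for any $A$, a small enough $c$ makes the probabilities at most $e^{-AN}$. For the first event this is the usual bound on the area of a cap.

For the others, let $x_i=\sqrt NB_i$ for $i\le n=\lfloor N/2\rfloor$. Their joint density is proportional to $(1-|x|^2/N)_+^{(N-n-2)/2}$, and is at most $\prod_ie^{-x_i^2/5}$. Call an index $i$ bad if
$$|\sin[s(B_i-B_i')]|\le\kappa\min(1,|s|/\sqrt N).$$
This confines $x_i$ to a periodic set, over which the integral of $e^{-x^2/5}$ is $O(\kappa)$ uniformly in $s$ and $B'$. For $c\le\kappa^2/5$, the event allows at most $N/5$ indices that are not bad. At least $N/4$ of the first $n$ indices are then bad, which has probability at most $C^N\kappa^{N/4}$.

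Now let $\ell(B)$ be the likelihood of the data relative to a reference law with fair random outputs and standard Gaussian $Y$. Put $\mathcal Z=\int dB\,\ell(B)$, with $dB$ the uniform probability measure. The data, $B$ and $B'$ have joint density $\ell(B)\ell(B')/\mathcal Z$. The event $\mathcal Z\le e^{-N}$ has probability at most $e^{-N}$, and the reference average of $\ell(B)\ell(B')$ is at most $2^me^N$. Each event therefore has probability at most $e^{-N}+2^me^{(2-A)N}$. Take $A$ large. ∎

The central limit theorem is too coarse for our purpose, since we must resolve effects of order $N^{-1/2}$. We use instead the polynomials
$$W_j(\xi,B)=\sqrt{j!}\sum_{|S|=j}\prod_{i\in S}B_i\xi_i .$$
As functions of $\xi$ they are orthogonal for different $j$, with norm at most one. Restoring the terms with repeated indices shows that
$$\mathbb E\langle W_j\rangle^2\le\mathbb E\|\langle B^{\otimes j}\rangle\|^2=\mathbb E(B\cdot B')^j. \tag{5}$$
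Let $\Pi$ be the orthogonal projection onto polynomials in $\xi$ of degree at most $L$.

**Lemma 3.** *Let $h$ be a step function with $|h|\le2$ and $N^{o(1)}$ jumps, and put $\delta_h=h(B\cdot\xi)-\sum_jh_jW_j(\xi,B)$. Then $\mathbb E|\Pi\delta_h|^2$ and $\mathbb E|\langle\delta_h\rangle|^2$ are at most $N^{-2+o(1)}$. Consequently*
$$\mathbb E\langle h(B\cdot\xi)\rangle^2\le2\,\mathbb E\,K_{|B\cdot B'|}[h]+N^{-2+o(1)}. \tag{6}$$

*Proof.* Set $h$ to zero outside $[-L,L]$ and convolve it with a Gaussian of width $N^{-5}$. The change has mean square $O(N^{-4})$, both under $Dy$ and under the law of $B\cdot\xi$, which has a bounded density and sub-Gaussian tails. Both $\Pi$ and posterior averaging are $L^2$ contractions, so this change can be ignored. The new function is $\int ds\,\hat h(s)e^{isy}$, where
$$|\hat h(s)|\le N^{o(1)}\min(1,|s|^{-1})\,e^{-s^2N^{-10}/2},\qquad\int ds\,|\hat h(s)|\le N^{o(1)}.$$
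By Minkowski's inequality it suffices to treat $h(y)=e^{isy}$, uniformly in $s$. With $x_i=sB_i\xi_i$ we then have $\delta_h=U-U^\circ$, where
$$U=\prod_ie^{ix_i},\qquad U^\circ=e^{-s^2/2}\prod_i(1+ix_i).$$

Suppose $|s|\le L$. Outside a negligible set of $B$ we have $\max_i|B_i|\le L/\sqrt N$. Since $\sum_ix_i^2=s^2$,
$$U^\circ/U=\exp\Big[-\tfrac i3\sum_ix_i^3+O(L^6/N)\Big].$$
The mean square of $\sum_ix_i^3$ over $\xi$ is at most $L^{10}/N^2$. For the exceptional $B$, the mean square of $\delta_h$ over $\xi$ is at most 4. Thus $\mathbb E|\delta_h|^2\le N^{-2+o(1)}$.

Suppose $|s|>L$. Weighting the terms of degree $j$ by $2^{L-j}$ gives
$$\mathbb E|\Pi U^\circ|^2\le2^Le^{-s^2/2},\qquad\mathbb E|\Pi U|^2\le2^L\,\mathbb E\,e^{-\frac12\sum_i\sin^2(sB_i)}.$$
Using (5) for the first of the posterior averages, we also have
$$\mathbb E|\langle U^\circ\rangle|^2\le\mathbb E\,e^{-s^2(1-B\cdot B')},$$
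$$\mathbb E|\langle U\rangle|^2=\mathbb E\prod_i\cos[s(B_i-B_i')]\le\mathbb E\,e^{-\frac12\sum_i\sin^2[s(B_i-B_i')]}.$$
All four are negligible by lemma 2. Inequality (6) now follows from (5) and orthogonality. ∎

We next bound the overlap in (6). Put $h=f-g$ and interpolate between the two teachers by
$$f_\theta=g+\theta h,\qquad0\le\theta\le1-N^{-2},$$
so that $|f_\theta|\le1-2\lambda(1-\theta)$. For $m$ examples from $f_\theta$, define
$$q_\theta(m,u)=\mathbb E\,B\cdot B'=\mathbb E|\langle B\rangle|^2 .$$
This is non-decreasing in $m$ and $u$. A Gaussian observation is a standard device for making overlaps concentrate [13]. We need a tail bound, because an event of probability $1/N$ would already matter in (6).

**Lemma 4.** *Fix $0<u\le\frac13$ and $0<\epsilon<1$. The probability that $|B\cdot B'|>q_\theta(m,2u)+\epsilon$ is negligible, uniformly in $\theta$.*

*Proof.* Define
$$\Phi(u)=\frac1N\log\int dB'\;e^{Nu^2B\cdot B'+u\sqrt NZ\cdot B'}\prod_{\mu\le m}[1+T^\mu f_\theta(B'\cdot\xi^\mu)]$$
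and $F_\theta(u)=\mathbb E\Phi(u)$. Gaussian integration by parts gives
$$F_\theta'(u)=u\,[1+q_\theta(m,u)]. \tag{7}$$

We first show that any fixed deviation of $\Phi$ from $F_\theta$ has negligible probability, using the standard concentration inequalities [14]. Given $B$, changing one example changes $\Phi$ by $O(N^{-1}\log N)$, and $\Phi$ is $N^{-1/2}$-Lipschitz in $Z$. So $\Phi$ concentrates in this sense about $\mathbb E[\Phi|B]$, which is $O(\log N)$.

Now let $\max_i|B_i|\le L/\sqrt N$ and $|B-\tilde B|\le N^{-1/4}$. By Hoeffding's inequality, the fields $B\cdot\xi$ and $\tilde B\cdot\xi$ differ by at most $LN^{-1/4}$, except with negligible probability. By the Berry–Esseen theorem, $B\cdot\xi$ is this close to a jump of $f_\theta$ with probability at most $N^{-1/4+o(1)}$. Coupling the outputs therefore gives $\mathbb E[\Phi|B]-\mathbb E[\Phi|\tilde B]=o(1)$. By Lévy's inequality, all but a negligible part of the sphere lies within $N^{-1/4}$ of the set where $\mathbb E[\Phi|B]$ is at least its median, and likewise of the set where it is at most its median. This proves the concentration claim.

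For $w$ of either sign, substituting $Z=Y-u\sqrt NB$ gives
$$e^{N[\Phi(u+w)-\Phi(u)]}=\big\langle\exp[Nw(u+w)B\cdot B'+w\sqrt N\,Y\cdot B']\big\rangle, \tag{8}$$
where the average is over $B'$. The pair $(Y,B')$ has the law of $(Y,B)$. Hence $|Y\cdot B'-u\sqrt N|\le N^{1/4}$ outside a negligible event.

Take $w=\epsilon u/4$. By (7),
$$F_\theta(u+w)-F_\theta(u)\le w(u+w)[1+q_\theta(m,2u)],\qquad F_\theta(u-w)-F_\theta(u)\le-w(u-w).$$
We may assume $|\Phi-F_\theta|\le w^2/4$ at $u$ and $u\pm w$. Apply Markov's inequality to (8), with shift $w$ for the event $B\cdot B'>q_\theta(m,2u)+\epsilon$, and with shift $-w$ for the event $B\cdot B'<-\epsilon$. On the set where $|Y\cdot B'-u\sqrt N|\le N^{1/4}$, each has posterior probability at most
$$\exp N\big[\tfrac32w^2-w(u-w)\epsilon+o(1)\big]\le e^{-Nw^2}.$$
∎

Two comparisons relate $q_\theta(m,u)$ to $q(\alpha)$. The first replaces $f_\theta$ by $g$. If $K_{q'}[h]\to0$ for some fixed $q'>0$, then uniformly in $\theta$,
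$$q_\theta(m,2u)\le q_0(m,3u)+o(1). \tag{9}$$
Indeed, each $h_j$ tends to zero while $\sum_jh_j^2\le4$, so $K_{1-c}[h]\to0$. Lemma 2 and (6) then give $\mathbb E\langle h\rangle^2\to0$, uniformly over all our posteriors. Adding an example with transfer function $\tilde f$ increases $N\mathbb E\Phi$ by $\mathbb E\,\chi(\langle\tilde f(B\cdot\xi)\rangle)$, and $\chi$ is uniformly continuous on $[-1,1]$. Changing the examples from $g$ to $f_\theta$ one at a time therefore shows that $F_\theta-F_0\to0$. Integrating (7) from $2u$ to $3u$ gives (9).

The second comparison removes $Y$, by a telescoping argument in the spirit of [15]. If $m_2-m_1$ is positive and of order $N$, then
$$q_0(m_1,u)\le q_0(m_2,0)+\frac{u^2N}{\rho^2(m_2-m_1)}+o(1). \tag{10}$$
To see this, let $b$ and $b_0$ be the posterior means of $g(B\cdot\xi)$ given $m$ examples, with and without $Y$. By Pinsker's inequality, the mutual information between $Y$ and example $m+1$, given the first $m$, is at least $\frac12\mathbb E(b-b_0)^2$. Keeping only the part of $b-b_0$ linear in $\xi$ and using lemma 3, we get
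$$\mathbb E(b-b_0)^2\ge\rho^2[q_0(m,u)-q_0(m,0)]-o(1).$$
These informations sum to at most $I(B;Y)\le u^2N/2$. Summing over $m_1\le m<m_2$ and using monotonicity proves (10).

It remains to pass from one example to the whole training set. Changing the examples one at a time would give a bound of order $N\sqrt{K_{q'}}$ for $d$, and would lose a factor of two in $k_c$. We use the Fisher information of the path $f_\theta$ instead, with no auxiliary observation.

Let $D_m$ denote the first $m$ examples. The derivative of their log-likelihood with respect to $\theta$ is $\sum_{\mu\le m}s_\mu$, where
$$s_\mu=\mathbb E[\psi_\mu|D_m],\qquad\psi_\mu=\frac{T^\mu h(B\cdot\xi^\mu)}{1+T^\mu f_\theta(B\cdot\xi^\mu)}.$$
Put $\mathcal I_m=\mathbb E(\sum_\mu s_\mu)^2$ and $\sigma_m=\mathbb E s_1^2$. Both are non-decreasing in $m$, by Jensen's inequality.

**Lemma 5.** *For $m\ge2$ we have $\mathcal I_m\le m\sigma_m+m(m-1)(\sigma_m-\sigma_{m-1})$.*

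*Proof.* Let $E_\mu$ be conditional expectation given $D_m$ without example $\mu$. Given $B$ and the other examples, $\psi_\mu$ has mean zero, so $E_\mu s_\mu=0$. It follows that
$$\mathbb E[s_1s_2]=\mathbb E[(s_1-E_2s_1)(s_2-E_1s_2)]-\mathbb E[(E_2s_1)(E_1s_2)].$$
Given $B$ and examples $3,\dots,m$, the variables $E_2s_1$ and $E_1s_2$ are independent and identically distributed. The last expectation is therefore non-negative. By Cauchy–Schwarz, the first is at most $\mathbb E(s_1-E_2s_1)^2=\sigma_m-\sigma_{m-1}$. ∎

*Proof of theorem 2(i).* Choose $\alpha<\alpha_1<\alpha_2$, with $\alpha_2$ regular and $q(\alpha_2)<q'$. Put $m_i=\lfloor\alpha_iN\rfloor$. When lemma 5 is averaged over $p<m\le m_1$, the differences telescope, and
$$\mathcal I_p\le\Big[m_1+\frac{m_1^2}{m_1-p}\Big]\sigma_{m_1}\le CN\sigma_{m_1}.$$
In terms of the posterior given the other $m_1-1$ examples, $s_1=T^1\langle h\rangle/(1+T^1\langle f_\theta\rangle)$. Hence
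$$\sigma_{m_1}=\mathbb E\frac{\langle h\rangle^2}{1-\langle f_\theta\rangle^2}\le\frac{\mathbb E\langle h\rangle^2}{2\lambda(1-\theta)} .$$
The last numerator can only grow if we condition on $m_1$ examples and on $Y$. For that posterior, lemma 4 together with (9), (10) and (3) gives
$$|B\cdot B'|\le q(\alpha_2)+\frac{9u^2}{\rho^2(\alpha_2-\alpha_1)}+\epsilon+o(1)$$
outside a negligible event. We fix $u$ and $\epsilon$ so small that the right-hand side is below $q'$. Since $K_1[h]\le4$, inequality (6) yields
$$\mathcal I_p(\theta)\le\frac{C}{1-\theta}\big[NK_{q'}[h]+N^{-1+o(1)}\big].$$
The probability of any event has $\theta$-derivative at most $\sqrt{\mathcal I_p(\theta)}$ in modulus. The final step from $\theta=1-N^{-2}$ to $\theta=1$ changes each output with probability at most $N^{-2}$. As $(1-\theta)^{-1/2}$ is integrable, we obtain
$$d(f,g)\le C\sqrt{NK_{q'}[f-g]}+N^{-1/2+o(1)}, \tag{11}$$
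which tends to zero. ∎

Finally we construct the test, for which we first remove the modulus in (3). Let $\alpha_0<\alpha$ be regular. The quantity $\mathbb E(B\cdot B')^2=\mathbb E\|\langle B^{\otimes2}\rangle\|^2$ cannot decrease when $Y$ is added. Lemma 4 at $\theta=0$ and (10), with $u,\epsilon\to0$, therefore give
$$q(\alpha_0)\le\liminf_Nq_0(\lfloor\alpha N\rfloor,0).$$
Letting $\alpha_0\uparrow\alpha$ and comparing with (3), we find $B\cdot B'\to q(\alpha)$ in probability. Thus $B\cdot\langle B\rangle$ and $|\langle B\rangle|^2$ both tend to $q(\alpha)$. For the noisy teacher, the normalized posterior mean has overlap tending to $\sqrt{q(\alpha)}$ at every regular $\alpha$.

*Proof of theorem 2(ii).* Choose a regular $\alpha_0<\alpha$ and $r_0>0$ with $q'<r_0^2<q(\alpha_0)$. Put $\tau=q'/r_0^2<1$. From the first $\lfloor\alpha_0N\rfloor$ examples, compute the normalized posterior mean $J$ as if the teacher were $g$, taking any unit vector if that mean vanishes. Write $r=J\cdot B$. From the remaining $n$ examples, where $n$ is of order $N$, compute
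$$M_j=\frac1n\sum_\mu T^\mu W_j(\xi^\mu,J)\quad(0\le j\le L),\qquad V=\frac1{n(n-1)}\sum_{\mu\ne\nu}T^\mu T^\nu\,\xi^\mu\cdot\xi^\nu .$$
Up to a shift and a scale factor, $V$ is the squared length of the Hebb vector; it is the statistic used in [3, 4].

Under the teacher $f$, put $e_j=M_j-f_jr^j$ and $e=V-f_1^2$. We claim that
$$\mathcal E\equiv e^2+\sum_{j\le L}\tau^je_j^2\qquad\text{satisfies}\qquad\mathbb E\,\mathcal E=O(1/N). \tag{12}$$
Given $B$ and $J$, the variance of $M_j$ is at most $1/n$. Its mean differs from $f_j\,\mathbb E_\xi[W_j(\xi,B)W_j(\xi,J)]$ by at most the $L^2(\xi)$ norm of $\Pi\delta_f$. The average $\mathbb E_\xi[W_jW_j]$ equals $r^j$ minus the terms with repeated indices. By Cauchy–Schwarz these terms total at most $j(\sum_iB_i^4)^{1/2}$ in modulus. Lemma 3 and $\mathbb E\sum_iB_i^4\le3/N$ now give $\mathbb Ee_j^2\le C(1+j^2)/N$.

Given $B$, the mean of $V$ is $|v|^2$, where $v=\mathbb E_\xi[\xi f(B\cdot\xi)]$ and $|v|\le1$. Since $T\xi$ has the identity as its second moment matrix, the variance of $V$ is $O(1/n+N/n^2)$. Lemma 3 gives $\mathbb E|v-f_1B|^2\le N^{-2+o(1)}$. This proves (12), which also holds for $f=g$.

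Now put $\hat r=M_1/\rho$ and
$$\mathcal S=(V-\rho^2)^2+\sum_{j\le L}\tau^j\,(M_j-g_j\hat r^{\,j})^2. \tag{13}$$
The test declares 'noise' if $r_0\le\hat r\le1$ and $N\mathcal S\le t_N$. Here $t_N\to\infty$ and $t_N=o(NK_{q'}[h])$. For theorem 1(ii) we take $t_N=\log N$, so that the test does not depend on $f$.

To analyse the test, note that
$$M_j-g_j\hat r^{\,j}=h_j\hat r^{\,j}+e_j+f_j(r^j-\hat r^{\,j}),\qquad\rho(\hat r-r)=e_1+h_1r, \tag{14}$$
and that $|r^j-\hat r^{\,j}|\le j|r-\hat r|$ when $|\hat r|\le1$.

If the teacher is $g$, then $\hat r\to\sqrt{q(\alpha_0)}\in(r_0,1)$ in probability. On the event $r_0\le\hat r\le1$, equation (14) with $h=0$ gives $\mathcal S\le C\mathcal E$. By (12), the test declares noise with probability tending to one.

If the teacher is $f$, the condition $f_1\ge0$ gives
$$\rho|h_1|\le|f_1^2-\rho^2|\le|V-\rho^2|+|e| .$$
On the event $r_0\le\hat r\le1$ we have $\tau\hat r^2\ge q'$, so (14) implies
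$$K_{q'}[h]\le\sum_{j\le L}\tau^j(h_j\hat r^{\,j})^2+4q'^{\,L}\le C(\mathcal S+\mathcal E)+o(1/N).$$
For large $N$, a declaration of noise therefore forces $\mathcal E\ge K_{q'}[h]/(2C)$. By (12) and Markov's inequality, this has vanishing probability. ∎

The last proof uses only the limiting overlap of $J$ with the noisy teacher. We make no claim about the cost of computing the posterior mean, but it can be replaced by the normalized Hebb vector, whose squared overlap tends to $\rho^2/(\rho^2+1/\alpha_0)$ [1, 2]. The test then runs in polynomial time, and exposes every deterministic teacher with at most
$$(1-\epsilon)\,\frac{\log N}{\operatorname{arccosh}[1+1/(\alpha\rho^2)]}$$
sign changes. Expanding (2) gives $q(\alpha)\sim\alpha\rho^2$ as $\alpha\to0$, so Hebbian learning approaches the optimal threshold for small $\alpha$.

In conclusion, for fixed noise level $0<\lambda<\frac12$ and regular $\alpha$, structural mismatch can always be told from output noise below $\log N/\operatorname{arccosh}[1/q(\alpha)]$ sign changes, to leading order. Above this number a suitably placed set of wedges imitates the noise. The imitation holds for the law of the entire training set. It therefore carries over to the weights, training errors and student field distributions of every learning rule, at all times and including their finite-size fluctuations. The width of the transition, and the threshold at any non-regular values of $\alpha$, are not determined here.
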